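\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{thp}{lop}
\floatname{algorithm}{Algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{prob}{Problem}
\newtheorem{system}{Dynamical system}
\newtheorem{rem}{Remark}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\newcommand{\SO}{\mathsf{SO}(d)}
\newcommand{\so}{\mathsf{so}(d)}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}

\title{Memoryless time-varying controllers for global synchronization of
rotation matrices from one entry of each relative rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns kinematic agents on $\SO$ whose interaction graph is fixed,
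directed and quasi-strongly connected. Thunberg, Markdahl and Gon\c{c}alves
synchronized $k$ columns of the agents' rotation matrices from almost every
initial state, using $k$ columns of the relative rotations and communicated
auxiliary matrices. We prove that all the columns can be synchronized from every
initial state, using one entry of each relative rotation and no communication.
The feedback is smooth, memoryless and time-varying, and it makes the
synchronization set Lyapunov stable. One law serves all such graphs, of any size,
provided that the agents hold pairwise distinct private labels. Depending on how
time is parameterized, we obtain either exponential convergence, or arbitrarily
small inputs and convergence under bounded delays and clock errors. The law is
not given in closed form. Convergence is not uniform in the initial state and
stability is not uniform in the initial time, which is unavoidable.
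\end{abstract}

\section{Introduction}
We study a network of agents, each of which controls the angular velocity of a
rotation matrix in $\SO$. An agent works in its own body frame and has partial
knowledge of its rotation relative to each neighbor in a directed graph. The aim
is to bring $k$ given columns of all the matrices to a common constant value.
Thunberg, Markdahl and Gon\c{c}alves \cite{TMG} posed this problem for
quasi-strongly connected graphs. They asked for controllers that are continuous
functions of time and of the corresponding $k$ columns of the relative rotations.
Their solution adds a triangular $k\times k$ matrix to the state of each agent,
and these matrices are communicated. The closed loop is then the QR-factorization
of a linear consensus protocol. Their main result is convergence on an open set of
initial states whose complement has measure zero. Outside that set, the
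controller can become undefined in finite time.

Almost global convergence is also the usual guarantee elsewhere. For undirected
graphs it is known on $\mathsf{SO}(3)$ \cite{Tron}, on spheres of dimension at
least two \cite{sphere}, and on a range of Stiefel manifolds \cite{stiefel,MB}.
For directed graphs it is obtained with auxiliary variables in \cite{SSS,SS}.
Sidorenko and Thunberg \cite{ST} recently showed that it can fail on strongly
connected graphs for the projection-based protocol, which has no such variables.

Convergence from every initial state has been obtained by other means. Randomized
gossip gives it with probability one on the circle \cite{circle}. Absolute
attitude measurements give it on directed graphs in \cite{abs}. With relative
measurements, hybrid feedback gives global asymptotic stability for
torque-controlled bodies on undirected trees \cite{BBT}; the recent work
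\cite{Lin} on $\mathsf{SE}(3)$ leaves directed graphs for future research.
Continuous feedback is subject to a topological obstruction when it is
time-invariant \cite{BB}, or when uniform stability is required \cite{BPM}. A
separate line of work reduces the measurements. In \cite{SL} whole rotations are
synchronized by comparing their actions on reference vectors, and in
\cite{Durr,Tar,SuS} agents are coordinated from scalar measurements by means of
oscillating inputs.

We solve the problem of \cite{TMG} within the class of controllers for which it
was posed, with no exceptional initial rotations. Agent $i$ measures only the
entry $[Q_i^TQ_j]_{11}$ for each neighbor $j$, that is, the cosine of the angle
between their first axes. Nothing is communicated, and all $d$ columns converge.
The synchronization set is globally asymptotically stable in the non-uniform
sense, and the law depends neither on the graph nor on the number of agents. We
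need two things that \cite{TMG} does not: a clock, and distinct private labels,
which can be drawn at random. We show that time dependence and some difference
between the agents are both necessary. The result establishes what the available
information permits. We do not estimate the complexity of the law, nor its
convergence time when the inputs are bounded.

Several of the tools have earlier sources. Michalowsky, Gharesifard and Ebenbauer
\cite{MGE} use Lie brackets to carry information along the paths of a known
directed graph. Approximation of flows, and control of many systems by one input,
are treated in \cite{AS,ABS}. Replacing an observer by time-varying output
feedback goes back to Coron \cite{Coron}, and observation spaces are classical
\cite{HK}. In our setting the graph is unknown, and an agent that agrees with its
neighbors may only take part in a common motion, since the synchronization set
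must be invariant. The graph and its center can then be unobservable. The main
step of the proof shows that the rotation relative to the center is nevertheless
observable and can be fed back through brackets.

\section{Preliminaries}
Let $d\ge2$. We write $\SO$ for the $d\times d$ rotation matrices, $\so$ for the
skew symmetric matrices, $I$ for the identity, and $\mathbb S^{d-1}$ for the unit
sphere in $\mathbb R^d$. The standard basis vectors are $e_1,\dots,e_d$, and
$E_{\alpha\beta}=e_\alpha e_\beta^T-e_\beta e_\alpha^T$. We put
$[m]=\{1,\dots,m\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral
for matrices. For a tuple of matrices it is the maximum over the components.

The interaction graph $\mathcal G=([n],\mathcal E)$ is directed, and agent $i$
measures the agents in $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. A \emph{center} is
a node that can be reached from every node by a directed path. A graph with a
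center is \emph{quasi-strongly connected}. The state is
$Q=(Q_1,\dots,Q_n)\in\SO^n$, and the \emph{synchronization set} is
$\cA=\{Q:Q_1=\dots=Q_n\}$. The measurements are
\[
y_{ij}=1-[Q_i^TQ_j]_{11}\in[0,2],\qquad j\in\mathcal N_i .
\]

\begin{assumption}[Connectivity]\label{a1}
The graph $\mathcal G$ is fixed and quasi-strongly connected.
\end{assumption}

\begin{assumption}[Dynamics]\label{a2}
The agents obey $\dot Q_i=Q_iU_i$, with inputs $U_i\in\so$.
\end{assumption}

\begin{assumption}[Labels]\label{a3}
Agent $i$ holds a constant $r_i\in(0,1]$, and these constants are pairwise
distinct.
\end{assumption}

The first two assumptions are those of \cite{TMG}. The third holds for $r_i=1/i$,
and it holds with probability one for independent uniformly distributed labels.
No agent needs to know the label of another.

We call $\cA$ \emph{stable} if for every initial time $t_*\ge0$ and every
$\varepsilon>0$ there is $\delta>0$ such that solutions within $\delta$ of $\cA$
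at time $t_*$ remain within $\varepsilon$ of $\cA$. It is \emph{uniformly stable}
if $\delta$ can be chosen independently of $t_*$.

\section{Problem formulation}
The controllers are to use local and relative information only, and are to be
designed without knowledge of the network.

\begin{prob}\label{prob}
Find one rule that gives $U_i$ as a function of $r_i$, $t$ and
$(y_{ij})_{j\in\mathcal N_i}$, smooth in $t$ and the measurements, such that the
following holds whenever Assumptions \ref{a1}--\ref{a3} do. The set $\cA$ is
stable, and for every solution there is $\bar Q\in\SO$ with
$\lim_{t\to\infty}Q_i(t)=\bar Q$ for all $i$.
\end{prob}

The number $y_{ij}$ is determined by the first $k$ columns of $Q_i^TQ_j$ for any
$k\ge1$. Hence a solution of Problem~\ref{prob}, used with $r_i=1/i$, solves the
problem posed in \cite{TMG} for all $k$ and all initial states.

\section{The proposed control algorithm}
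The algorithm runs in stages $m=1,2,\dots$. A \emph{stage law} for stage $m$
consists of $\so$-valued functions
\[
A_m(s),\qquad F_m(s,l,p,y),\qquad l,p\in[m],
\]
that are smooth in $(s,y)\in\mathbb R\times[0,2]$, vanish for $s$ outside a compact
subset of $(m-1,m)$, and satisfy $F_m(s,l,p,0)=0$. We put $F_m=0$ for $p>m$.

Stage $m$ has a \emph{duration} $T_m\ge1$ and ends at $t_m=T_1+\dots+T_m$, where
$t_0=0$. The \emph{stage time} is
\[
s(t)=m-1+(t-t_{m-1})/T_m,\qquad t\in[t_{m-1},t_m].
\]

\begin{algorithm}[H]
\caption{Memoryless synchronization from one entry per neighbor}
\textbf{Initialization:} agent $i$ lists its neighbors in any fixed order,
$j(i,1),\dots,j(i,|\mathcal N_i|)$.

\medskip
\textbf{Inputs to agent $i$:} the time $t$ and the numbers
$(y_{ij}(t))_{j\in\mathcal N_i}$.

\medskip
\textbf{Controller for $t\in[t_{m-1},t_m]$:}
\begin{equation}\label{eq:law}
U_i=\frac1{T_m}\Big(A_m(s(t))+\sum_{p=1}^{|\mathcal N_i|}
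F_m\big(s(t),\lceil mr_i\rceil,p,y_{i,j(i,p)}\big)\Big).
\end{equation}
\end{algorithm}

The controller vanishes near the ends of each stage, so it is smooth in $t$. We
will choose the stage laws so that the closed loop follows a reference system
with increasing accuracy. We now define that system.

For $s\ge0$ and $a=\tanh s$, let
\[
M_s(R)=(R+aI)(I+aR)^{-1},\qquad R\in\SO .
\]
Since $(R+aI)^T(R+aI)=(I+aR)^T(I+aR)$, this matrix is orthogonal, and its
determinant is $1$ by continuity in $a$. Replacing $a$ by $-a$ gives the inverse
map, so $M_s$ is a diffeomorphism of $\SO$. It is the known flow of
$\dot R=I-R^2$, see \cite{MH}, and it takes $R$ to $I$ unless $\det(I+R)=0$.

We make this exceptional set move. (A continuously shifted target is also used,
for a single body, in \cite{LCE}.) Fix an analytic curve $P:\mathbb R\to\SO$ such
that
\begin{equation}\label{eq:P}
P(0)=I,\qquad z\mapsto\det(I+P(z)R)\ \text{ is not identically zero for any }R\in\SO .
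\end{equation}
Such a curve exists. By compactness, finitely many of the open sets
$\{R:\det(I+e^{\Omega_l}R)\ne0\}$, with $\Omega_l\in\so$ and $l=1,\dots,N$, cover
$\SO$. Take $P=e^{\Omega}$, where $\Omega$ is an $\so$-valued polynomial with
$\Omega(0)=0$ and $\Omega(l)=\Omega_l$. Now put
\[
P_s=P\big(1/(1+s)\big),\qquad \Psi_s(R)=M_s(P_s)^TM_s(P_sR).
\]
The $\Psi_s$ form a smooth family of diffeomorphisms with $\Psi_0=\mathrm{id}$ and
$\Psi_s(I)=I$. Hence they are the flow of $dR/ds=R\,w(s,R)$, where
\[
w(s,R)=R^T(\partial_s\Psi_s)(\Psi_s^{-1}(R))\in\so,\qquad w(s,I)=0 .
\]

\begin{system}\label{sys}
Let $\rho$ be the center of $\mathcal G$ with the smallest label, and let
\[
\frac{dQ_i}{ds}=Q_i\,w(s,Q_\rho^TQ_i),\qquad i\in[n].
\]
The flow of this system from time $0$ is
$\Theta_s(Q)=\big(Q_\rho\Psi_s(Q_\rho^TQ_i)\big)_{i\in[n]}$.
\end{system}

The agents cannot implement this system directly, because they know neither
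$\rho$ nor $Q_\rho^TQ_i$.

\section{Convergence results for Algorithm 1}
Our main result is that suitable stage laws make Algorithm 1 a solution of
Problem~\ref{prob}.

\begin{thm}\label{thm}
For every $d\ge2$ there are stage laws, depending only on $d$, such that
Algorithm~1 has the following properties under Assumptions \ref{a1}--\ref{a3}.
\begin{enumerate}
\item For any durations, any $t_*\ge0$ and any $Q(t_*)\in\SO^n$, there is a unique
smooth solution, and there are $\bar Q\in\SO$ and $C>0$ such that
\begin{equation}\label{eq:conv}
\|Q_i(t)-\bar Q\|\le Ce^{-s(t)}\qquad\text{for all } i \text{ and all } t\ge t_* .
\end{equation}
\item For any durations, $\cA$ is invariant and stable.
\item For every $c>0$ there are durations, depending only on $d$ and $c$, for which
$\|U_i\|\le c/m$ during stage $m$. For these durations, a bound of the form
\eqref{eq:conv} also holds if agent $i$ uses $t+\theta_i(t)$ in place of $t$ and
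$y_{ij}(t-\tau_{ij}(t))$ in place of $y_{ij}(t)$. Here $\theta_i$ and
$\tau_{ij}\ge0$ are any bounded continuous functions, the initial history is
continuous, and the law is taken to be zero at negative times.
\end{enumerate}
\end{thm}

The constant $C$ depends on the network and on the solution. With $T_m=1$ we have
$s(t)=t$, so every solution converges exponentially, but we claim no bound on the
inputs. With the durations in (3) we have $s(t)\to\infty$, but we give no rate.
Stability is not claimed under clock errors or delays.

The proof uses four lemmas. The first shows that Dynamical system~\ref{sys}
converges globally. The other three show that a single stage law can approximate
it on all networks up to a given size. We then prove the theorem by choosing the
approximation errors so small that each closed loop solution is asymptotic to a
solution of the reference system.

\begin{lem}\label{lem:ref}
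For each $R\in\SO$ there is $C_R$ such that $\|\Psi_s(R)-I\|\le C_Re^{-s}$ for all
$s\ge0$. Moreover, there is $s_1$ such that $\|\Psi_s(R)-I\|\le32e^{-2s}$ whenever
$s\ge s_1$ and $\|R-I\|<1$.
\end{lem}

\begin{proof}
We have $M_s(R)-I=(1-a)(R-I)(I+aR)^{-1}$ and $1-a\le2e^{-2s}$. If $|\lambda|=1$,
then $|1+\lambda|\le|1+a\lambda|+1-a\le2|1+a\lambda|$. Since $R$ is normal, it
follows for $\det(I+R)\neq0$ that
\begin{equation}\label{eq:M}
\|M_s(R)-I\|\le8e^{-2s}\|(I+R)^{-1}\|\le\frac{2^{d+2}e^{-2s}}{|\det(I+R)|}.
\end{equation}
Also, $\|\Psi_s(R)-I\|\le\|M_s(P_sR)-I\|+\|M_s(P_s)-I\|$.

By \eqref{eq:P} and analyticity, $\det(I+P(z)R)$ vanishes to some finite order
$\nu\ge0$ at $z=0$. Thus $|\det(I+P_sR)|\ge c_R(1+s)^{-\nu}$ for large $s$, with
$c_R>0$. The first claim follows from \eqref{eq:M}. For the second, choose $s_1$
so that $\|P_s-I\|\le1/2$ for $s\ge s_1$. If $\|R-I\|<1$, then
$\|P_sR-I\|\le3/2$, so $\|(I+P_sR)^{-1}\|\le2$. Each of the two terms is then at
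most $16e^{-2s}$.
\end{proof}

Let $X$ be a compact manifold and $\mathcal V$ a linear space of smooth vector
fields on $X$. Let $\cL$ be the smallest Lie algebra of smooth vector fields that
contains $\mathcal V$ and contains every smooth field that is a uniform limit of
its elements. We call a time-varying field \emph{admissible} if it is a finite sum
$\sum_\nu c_\nu(s)V_\nu$, where $V_\nu\in\mathcal V$ and the $c_\nu$ are smooth with
compact support in $(0,1)$. The next lemma is a version of the standard Lie
extension principle, cf.\ \cite{AS}. We include a proof because $\cL$ involves
limits without control of derivatives.

\begin{lem}\label{lem:app}
Let $W_s\in\cL$, $s\in[0,1]$, be a smooth time-varying vector field. Its flow from
time $0$ is a limit, uniformly on $[0,1]\times X$, of flows of admissible fields.
\end{lem}

\begin{proof}
Call a path $(\Phi_s)_{s\in[0,1]}$ of maps $X\to X$ \emph{attainable} if it is such
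a limit. Attainability is preserved by uniform limits, by continuous nondecreasing
reparameterizations of $[0,1]$ onto itself, and by concatenation, in which
$\Phi_s$ is followed by $\Phi'_s\circ\Phi_1$. The last two facts follow by
rescaling time in the approximating fields and using uniform continuity.

Let $\cL'$ be the set of smooth fields $Z$ such that $(\exp(scZ))_s$ is attainable
for every $c\in\mathbb R$. It contains $\mathcal V$ and is closed under scalar
multiples. If $Z_\nu\to Z$ uniformly and $Z$ is smooth, then the flows converge
uniformly, by Gronwall's inequality with the Lipschitz constant of $Z$. So $\cL'$
contains the smooth uniform limits of its elements.

Let $Z,Z'\in\cL'$. Consider the cycle that follows $Z,Z'$ for time $1/N$ each, and
the cycle that follows $Z,Z',-Z,-Z'$ for time $N^{-1/2}$ each. Their end maps differ
from $\exp((Z+Z')/N)$ and $\exp([Z,Z']/N)$, respectively, by $O(N^{-3/2})$. During a
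cycle, points move by $O(N^{-1/2})$. Both estimates are uniform on $X$. Repeating a
cycle $N$ times therefore gives attainable paths that converge uniformly to the
flow of $Z+Z'$ or of $[Z,Z']$. Thus $\cL'$ is a Lie algebra, and $\cL\subset\cL'$.

Finally, approximate $W_s$ by a field that is piecewise constant in $s$ with
values in $\cL$, and concatenate.
\end{proof}

We now fix $m$ and collect the networks on $m$ agents in one manifold. A
\emph{port of agent $i$} is a pair $\kappa=(i,p)\in[m]^2$. A \emph{wiring} is a map
$\sigma:[m]^2\to[m]$. It defines a graph with an edge from $i$ to $\sigma(i,p)$ for
each $p$. The port $(i,p)$ is a \emph{loop} if $\sigma(i,p)=i$; loops represent
unused ports. Let $\mathcal R(i)$ be the set of agents reachable from $i$, including
$i$. Let $\Sigma$ be the set of wirings for which the intersection in
\[
\rho(i)=\min\bigcap_{j\in\mathcal R(i)}\mathcal R(j)
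\]
is nonempty for every $i$. Then $X=\Sigma\times\SO^m$ is a compact analytic
manifold with one component for each wiring. For a port $\kappa$ of $i$, let
$R_\kappa=Q_i^TQ_{\sigma(\kappa)}$, regarded as a function on $X$.

For $E\in\so$, let $E^{(i)}$ be the vector field whose flow is
$Q_i\mapsto Q_ie^{sE}$, and let $E^{(0)}=\sum_{i=1}^mE^{(i)}$. Vector fields act on
functions as derivations. We take $\mathcal V$ to be the span of the fields
\begin{equation}\label{eq:gen}
E^{(0)}\qquad\text{and}\qquad\varphi(1-[R_\kappa]_{11})\,E^{(i)},
\end{equation}
where $\kappa$ is a port of $i$ and $\varphi$ is smooth with $\varphi(0)=0$. After a
shift of time, every admissible field is given by a stage law.

The coefficients that agent $i$ can realize through brackets form the space
\[
S_i=\{g\in C^\infty(X):gE^{(i)}\in\cL\text{ for all }E\in\so\}.
\]
It contains the smooth uniform limits of its elements. A smooth function $f$ is a
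\emph{multiplier} of $S_i$ if $fS_i\subset S_i$. Finally, let $\cD$ consist of the
fields $E^{(0)}$ and the fields
\begin{equation}\label{eq:D}
\psi(R_\kappa u)\,E^{(j)},
\end{equation}
where $j\in[m]$, $\kappa$ is a port of $j$, $u\in\mathbb S^{d-1}$, and $\psi$ is a
polynomial on $\mathbb R^d$ with $\psi(u)=0$ and $\nabla\psi(u)=0$.

\begin{lem}\label{lem:loc}
Let $\kappa$ be a port of $i$, let $u\in\mathbb S^{d-1}$, and put $q=R_\kappa u$.
Let $g:\mathbb S^{d-1}\to\mathbb R$ and $b:\mathbb S^{d-1}\to\mathbb R^d$ be smooth
and zero at $u$. Then
\begin{enumerate}
\item $E^{(0)}S_i\subset S_i$ for all $E\in\so$;
\item $g(q)\in S_i$;
\item $b(q)^TZq\in S_i$ for all $Z\in\cL$, where $Zq$ is the derivative of $q$
along $Z$;
\item $g(q)$ is a multiplier of $S_i$;
\item $DS_i\subset S_i$ for all $D\in\cD$.
\end{enumerate}
\end{lem}

\begin{proof}
On components where $\kappa$ is not a loop, $E^{(i)}q=-Eq$. On the other components
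$q\equiv u$. Below, this formula is always used with a factor that vanishes at $u$,
so the resulting identities hold on all of $X$.

\emph{(1)} For $f\in S_i$ and $K\in\so$,
$[E^{(0)},fK^{(i)}]=(E^{(0)}f)K^{(i)}+f[E,K]^{(i)}$. The left side and the last term
belong to $\cL$.

\emph{(2)} First let $u=e_1$. Let $\mathcal B$ be the space of smooth $g$ that vanish
near $e_1$ and satisfy $g(q)\in S_i$. By \eqref{eq:gen} it contains $\varphi(q_1)$
for every smooth $\varphi$ that vanishes near $1$. Given $g\in\mathcal B$, choose
$\chi(q_1)\in\mathcal B$ equal to $1$ near the support of $g$. Then
\[
[\chi(q_1)E^{(i)},\,g(q)K^{(i)}]=\big(E^{(i)}g(q)\big)K^{(i)}+g(q)[E,K]^{(i)} .
\]
Taking $E=E_{\alpha1}$ shows that $\mathcal B$ is invariant under
$q_\alpha\partial_1-q_1\partial_\alpha$ for $\alpha\ge2$. Let $\mu$ be a monomial in
$q_2,\dots,q_d$, and let $\Phi$ be the primitive of $\varphi$ that vanishes near $1$.
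Then
\[
(q_\alpha\partial_1-q_1\partial_\alpha)\big(\Phi(q_1)\mu\big)
=\varphi(q_1)q_\alpha\mu-q_1\Phi(q_1)\partial_\alpha\mu .
\]
By induction on the degree, $\mathcal B$ contains all products $\varphi(q_1)\mu$. By
the Weierstrass theorem their span is dense among the continuous functions that
vanish at $e_1$. This proves (2) for $u=e_1$.

For general $u$, choose $E$ with $e^Ee_1=u$. Let $g$ be a polynomial with
$g(e_1)=0$, and put $f=g(R_\kappa e_1)\in S_i$. The polynomials of bounded degree in
the entries of $R_\kappa$ form a finite-dimensional space that is invariant under
$E^{(0)}$. Hence $\sum_\nu(E^{(0)})^\nu f/\nu!$ converges uniformly to
$f\circ\exp(E^{(0)})=g(e^{-E}R_\kappa u)$. By (1), this function is in $S_i$. Every
polynomial in $R_\kappa u$ that vanishes at $u$ has this form, and a second use of
the Weierstrass theorem gives (2).

\emph{(3)} For any vector fields $Y,Z$ and any smooth function $f$,
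\begin{equation}\label{eq:id}
[f^2Y,[Y,Z]]+[Y,[f^2Y,Z]]-2[fY,[fY,Z]]=-4(Yf)(Zf)\,Y .
\end{equation}
Identities of this kind are familiar from the study of ideals in Lie algebras of
vector fields, cf.\ \cite{Gra}. To verify this one, put $Z_1=[Y,Z]$ and
$Z_2=[Y,Z_1]$. The three double brackets are, in order,
\begin{align*}
&f^2Z_2-2f(Z_1f)Y,\\
&f^2Z_2+2f(Yf)Z_1-2\big((Yf)(Zf)+f\,YZf\big)Y,\\
&f^2Z_2+f(Yf)Z_1+\big((Yf)(Zf)-f\,YZf-f\,Z_1f\big)Y .
\end{align*}

Fix $E\in\so$, $Z\in\cL$, and a smooth $\chi$ on the sphere with $\chi(u)=0$. Let
$\mathcal H$ be the linear space of smooth symmetric-matrix-valued functions $H$ on
the sphere such that
\[
\chi(q)^2\big((Eq)^TH(q)\,Zq\big)E^{(i)}\in\cL .
\]
Apply \eqref{eq:id} to $Y=\chi(q)E^{(i)}$ and $f(q)$, where
$f\in C^\infty(\mathbb R^d)$. By (2), the fields $Y$, $fY$ and $f^2Y$ are in $\cL$.
Hence $\nabla f\nabla f^T\in\mathcal H$. By polarization, $\mathcal H$ contains
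$B(f,h)=\nabla f\nabla h^T+\nabla h\nabla f^T$ for all smooth $f,h$. Since
\[
B(fq_\alpha,q_\beta)+B(q_\alpha,fq_\beta)-B(f,q_\alpha q_\beta)
=2f\,(e_\alpha e_\beta^T+e_\beta e_\alpha^T),
\]
it contains every smooth symmetric $H$.

Suppose that $q\ne u$ and $v=Eq\ne0$ on the support of $b$. Choose $\chi=1$ on that
support, and let
\[
H=\frac{bv^T+vb^T}{\|v\|^2}-\frac{(b^Tv)\,vv^T}{\|v\|^4},
\]
extended by zero. Then $Hv=b$, so $(b(q)^TZq)E^{(i)}\in\cL$. For each unit vector
$q_0\ne u$, the matrices $E$ with $Eq_0=0$ form a proper subspace of $\so$. So there
is a basis of $\so$ all of whose members satisfy $Eq\ne0$ near $q_0$. This proves
(3) for $b$ supported near $q_0$. A partition of unity gives it for all $b$ that
vanish near $u$, and a uniform limit gives the general case.

\emph{(4)} Let $f\in S_i$. Apply (3) with $Z=fE^{(i)}$ and $b=g\,Eq$. This gives
$fg(q)\|Eq\|^2\in S_i$. Now sum over $E=E_{\alpha\beta}$, using
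$\sum_{\alpha<\beta}\|E_{\alpha\beta}q\|^2=d-1$.

\emph{(5)} Statements (1)--(4) are now known for every agent. By (1) we may assume
that $D=hE^{(j)}$ has the form \eqref{eq:D}, and then $D\in\cL$ by (2). For
$f\in S_i$, $K\in\so$ and $Z=fK^{(i)}$,
\[
[D,Z]=(Df)K^{(i)}-(Zh)E^{(j)}+hf\,[E^{(j)},K^{(i)}].
\]
The second term on the right is in $\cL$ by (3), applied to agent $j$ with
$b=\nabla\psi$. The third is zero if $j\ne i$, and is in $\cL$ by (4) if $j=i$.
Hence $(Df)K^{(i)}\in\cL$.
\end{proof}

\begin{lem}\label{lem:obs}
If $g:\SO\to\mathbb R$ is smooth and $g(I)=0$, then $g(Q_{\rho(i)}^TQ_i)\in S_i$ for
every $i\in[m]$.
\end{lem}

\begin{proof}
For each agent $j$, let $\mathcal O_j$ be the set of functions
$D_1\cdots D_\nu[R_\kappa-I]_{\alpha\beta}$, where $\nu\ge0$, the $D$'s belong to
$\cD$, and $\kappa$ is a port of $j$. For $x=(\sigma,Q)$ and $x'=(\sigma',Q')$ in
$X$, write $x\sim_jx'$ if every function in $\mathcal O_j$ has the same value at $x$
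and $x'$.

\textbf{1)} \emph{Reduction.} By Lemma~\ref{lem:loc}(2) and (4), the entries of
$R_\kappa-I$ belong to $S_i$ and are multipliers of $S_i$, for each port $\kappa$ of
$i$. Both properties are preserved by $D\in\cD$, by Lemma~\ref{lem:loc}(5) and the
identity $(Df)h=D(fh)-fDh$. Thus $S_i$ contains all polynomials without constant
term in the functions of $\mathcal O_i$. By the Stone--Weierstrass theorem, $S_i$
contains every smooth function that is constant on the classes of $\sim_i$ and zero
on the common zero set of $\mathcal O_i$. A point of that zero set is equivalent to
any point whose ports are all loops, and there $\rho(i)=i$. It therefore suffices to
prove that
\begin{equation}\label{eq:goal}
x\sim_ix'\quad\Longrightarrow\quad Q_i^TQ_{\rho(i)}\text{ has the same value at }x\text{ and }x'.
\end{equation}

Let $\Gamma$ be the group generated by the flows of the fields in $\cD$. For
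$f\in\mathcal O_j$ and $D\in\cD$, the function $s\mapsto f(\exp(sD)x)$ is analytic on
$\mathbb R$, with derivatives $D^\nu f(x)$ at $0$. Hence $\Gamma$ preserves $\sim_j$.
This gives one direction of
\begin{equation}\label{eq:orb}
x\sim_jx'\iff R_\kappa(\gamma x)=R_\kappa(\gamma x')\ \text{ for all }\gamma\in\Gamma
\text{ and all ports }\kappa\text{ of }j,
\end{equation}
and differentiation along the flows gives the other.

\textbf{2)} \emph{Quiet agents.} Call $j$ \emph{quiet} at $x$ if all agents in
$\mathcal R(j)$ have the same rotation. We claim that
\begin{equation}\label{eq:quiet}
j\text{ is quiet at }x\iff R_\kappa(\gamma x)=I\ \text{ for all }\gamma\in\Gamma
\text{ and all ports }\kappa\text{ of }j .
\end{equation}
The flows of the fields $E^{(0)}$ preserve quietness. At a point where $j$ is quiet,
a field \eqref{eq:D} either vanishes or moves an agent outside $\mathcal R(j)$. This
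proves the forward implication.

Suppose that $j$ is not quiet. Among the agents in $\mathcal R(j)$ that have a port
with $R_\kappa\ne I$, let $l$ be one nearest to $j$. If $l\ne j$, its predecessor
$l'$ on a shortest path from $j$ satisfies $Q_{l'}=Q_l$. Some field
$\|R_\kappa u-u\|^2E^{(l)}\in\cD$ is nonzero at $x$. Following it for a short time
changes $Q_l$ and no other rotation, after which $l'$ has a port whose relative
rotation is not $I$. Repeating this step, we arrive at $j$. This proves
\eqref{eq:quiet}. By \eqref{eq:orb} and \eqref{eq:quiet}, if $x\sim_jx'$, then $j$ is
quiet at both points or at neither.

\textbf{3)} \emph{Passing along a port.} Suppose that $x\sim_jx'$ and that $j$ is not
quiet. Let $\kappa$ be a port of $j$. We show that
\begin{itemize}
\item[(a)] $\kappa$ is a loop for $\sigma$ if and only if it is a loop for $\sigma'$;
\item[(b)] if $l=\sigma(\kappa)\ne j$ is not quiet at $x$, then $\sigma'(\kappa)=l$
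and $x\sim_lx'$.
\end{itemize}
Fix $E\ne0$. We use that $R_\kappa$ and $DR_\kappa$ have the same values at
$\gamma x$ and $\gamma x'$, for all $\gamma\in\Gamma$ and $D\in\cD$.

By \eqref{eq:orb} and \eqref{eq:quiet}, there are $\gamma$ and a field $D=hE^{(j)}$
of the form \eqref{eq:D} with $h(\gamma x)=h(\gamma x')\ne0$. The derivative
$DR_\kappa$ is zero where $\kappa$ is a loop and equals $-hER_\kappa$ elsewhere. This
proves (a).

For (b), let $D=hE^{(l)}$ be any field of the form \eqref{eq:D}. The derivative
$DR_\kappa$ equals $hR_\kappa E$ where $\kappa$ leads to $l$, and is zero elsewhere.
Thus, for all $\gamma$,
\[
h(\gamma x)=\begin{cases}h(\gamma x')&\text{if }\sigma'(\kappa)=l,\\0&\text{otherwise.}\end{cases}
\]
Since $l$ is not quiet at $x$, the left side is nonzero for some $h$ and $\gamma$.
So $\sigma'(\kappa)=l$, and $h(\gamma x)=h(\gamma x')$ for all such $h$ and all
$\gamma$. The polynomials $\|q-u\|^2$ and $\|q-u\|^2q_\alpha$ are allowed in
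\eqref{eq:D}, and their values determine $q$. Hence $x\sim_lx'$ by \eqref{eq:orb}.

\textbf{4)} \emph{Proof of \eqref{eq:goal}.} Let $x\sim_ix'$. If $i$ is quiet, both
values are $I$. Otherwise, let $\mathcal W$ be the set of agents in $\mathcal R(i)$
that are not quiet at $x$, and define $\mathcal W'$ in the same way at $x'$. Every
agent reachable from a quiet agent is quiet. So each $j\in\mathcal W$ is reached from
$i$ by a path inside $\mathcal W$. Applying (b) along this path shows that the same
ports form the same path for $\sigma'$, that $x\sim_jx'$, and that
$j\in\mathcal W'$. The matrix $Q_i^TQ_j$ is the product of the $R_\kappa$ along the
path, so it is the same at $x$ and $x'$. By symmetry, $\mathcal W=\mathcal W'$. By (a)
and (b), a port of an agent in $\mathcal W$ that leads into $\mathcal W$ for one of the
two wirings has the same target for the other.

If no port leaves $\mathcal W$, then $\mathcal R(i)=\mathcal W$ for both wirings, and
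they agree on this set. Hence $\rho(i)$ is the same element of $\mathcal W$ for both,
and \eqref{eq:goal} follows. Otherwise, some port $\kappa$ of some $j\in\mathcal W$
leads to a quiet agent at each of the two points. These two agents may differ. At
each point, however, $\rho(i)$ is reachable from the quiet agent and so has the same
rotation. Therefore $Q_i^TQ_{\rho(i)}=(Q_i^TQ_j)R_\kappa$ at both points, and both
factors agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We first choose the stage laws. Let $\Lambda_m$ be a nondecreasing sequence such that
$\Psi_s$ and $\Psi_s^{-1}$ are $\Lambda_m$-Lipschitz for $s\in[0,m]$. For every
network, $\Theta_s$ and $\Theta_s^{-1}$ are then Lipschitz with constant
$L_m=1+2\Lambda_m$ for these $s$. Put
\[
\varepsilon_m=e^{-2m}L_m^{-2}.
\]
On $X=\Sigma\times\SO^m$, consider
\[
W_s=\sum_{i=1}^m\sum_{\alpha<\beta}\big[w(s,Q_{\rho(i)}^TQ_i)\big]_{\alpha\beta}\,
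E_{\alpha\beta}^{(i)},\qquad s\in[m-1,m].
\]
Since $w(s,I)=0$, Lemma~\ref{lem:obs} gives $W_s\in\cL$. By Lemma~\ref{lem:app} there
is a stage law whose flow from time $m-1$ stays within $\varepsilon_m$ of the flow of
$W_s$, on all of $[m-1,m]\times X$. Fix such a law for each $m$. These choices depend
only on $d$.

\emph{(1)} The closed loop is smooth and $\SO^n$ is compact, so solutions are unique,
smooth and defined for all time. From now on we parameterize them by $s$. In this
variable the factor $1/T_m$ in \eqref{eq:law} disappears.

Fix a network and $t_*$. Choose $m_0\ge\max\{n,s(t_*)+1\}$ so large that the integers
$l_i=\lceil mr_i\rceil$ are distinct for all $m\ge m_0$. For such $m$, define a wiring
by $\sigma(l_i,p)=l_{j(i,p)}$ for $p\le|\mathcal N_i|$, and let all other ports be
loops. Its graph is a copy of $\mathcal G$, up to loops, together with isolated nodes.
The intersection that defines $\rho(l_i)$ is the set of centers of this copy, because
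a node reachable from a center is a center. Thus $\sigma\in\Sigma$. The $l_i$ are
ordered as the labels are, so $\rho(l_i)=l_\rho$.

In the coordinates $l_1,\dots,l_n$ of this component, $W_s$ is Dynamical
system~\ref{sys}, and the stage law gives the closed loop. Consequently
\begin{equation}\label{eq:step}
\big\|Q(s)-\Theta_s\Theta_{m-1}^{-1}(Q(m-1))\big\|\le\varepsilon_m,
\qquad s\in[m-1,m],\quad m\ge m_0 .
\end{equation}
Put $\zeta(s)=\Theta_s^{-1}(Q(s))$. For $s\in[m-1,m]$, \eqref{eq:step} gives
$\|\zeta(s)-\zeta(m-1)\|\le e^{-2m}/L_m$. These bounds are summable, so $\zeta(s)$
converges to some $\bar\zeta\in\SO^n$. Since $L_m$ is nondecreasing,
\[
\|\zeta(s)-\bar\zeta\|\le\frac{e^{-2m}}{L_m}+\sum_{l\ge m}\frac{e^{-2l}}{L_l}
\le\frac{3e^{-2m}}{L_m}.
\]
Applying $\Theta_s$, we obtain
\begin{equation}\label{eq:shadow}
\|Q(s)-\Theta_s(\bar\zeta)\|\le3e^{-2s},\qquad s\ge m_0-1 .
\end{equation}
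The $i$th component of $\Theta_s(\bar\zeta)$ is
$\bar\zeta_\rho\Psi_s(\bar\zeta_\rho^T\bar\zeta_i)$. The first part of
Lemma~\ref{lem:ref} holds for every rotation, so it gives \eqref{eq:conv} with
$\bar Q=\bar\zeta_\rho$.

\emph{(2)} On $\cA$ all measurements are zero and all agents apply the same input.
Hence $\cA$ is invariant. The map $Q(t_*)\mapsto\bar\zeta$ is a uniform limit of
continuous maps, so it is continuous. It maps $\cA$ into $\cA$, because $\Theta_s$
fixes each point of $\cA$. The initial states for which
$\|\bar\zeta_\rho^T\bar\zeta_i-I\|<1$ for all $i$ therefore form an open neighborhood
of $\cA$. By \eqref{eq:shadow} and Lemma~\ref{lem:ref}, all solutions from this
neighborhood are within $35e^{-2s}$ of $\cA$ for $s\ge\max\{s_1,m_0\}$. Given
$\varepsilon>0$, they are thus within $\varepsilon$ of $\cA$ after a common finite
time. Up to that time, solutions that start close enough to the compact invariant set
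$\cA$ stay within $\varepsilon$ of it, by continuous dependence.

\emph{(3)} Let $\eta_m>0$ be such that the law of stage $m$ vanishes for $s$ outside
$[m-1+\eta_m,m-\eta_m]$. Let $K_m=\sup\|A_m\|+m\sup\|F_m\|$. We require
$T_m\ge\max\{m/\eta_m,\,mK_m/c\}$. Then $\|U_i\|\le c/m$ in stage $m$, and the law is
zero during the first and last $m$ time units of the stage.

Let $|\theta_i|\le\Delta$ and $\tau_{ij}\le\Delta$. The perturbed system is a retarded
equation with a locally Lipschitz right-hand side on a compact manifold, so it has a
unique solution for all later times. Consider a stage $m\ge\max\{m_0,2\Delta+1\}$.
Because of the pauses, only the law of stage $m$ is active during $[t_{m-1},t_m]$, and
it is active only when $t\ge t_{m-1}+\Delta$. So the delayed measurements in use were
taken during the same stage, in which $|\dot y_{ij}|\le2K_m/T_m$. They differ from the
current ones by at most $2mK_m/T_m$. The stage time used by an agent is wrong by at
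most $m/T_m$.

In the variable $s$, the solution therefore satisfies the nominal equation with an
additive error of at most $K_m'/T_m$, where $K'_m$ depends only on the law of stage
$m$. By Gronwall's inequality, it stays within $K''_m/T_m$ of the nominal solution
that starts from the same point at $s=m-1$. Since there are finitely many wirings,
$K_m''$ can also be chosen to depend only on that law. We require in addition that
$T_m\ge K_m''/\varepsilon_m$. Then \eqref{eq:step} holds with $2\varepsilon_m$ for all
large $m$, and the argument in (1) applies with the constants doubled.
\end{proof}

\begin{rem}
The clock and the label can be regarded as two private state variables, with
derivatives $1$ and $0$. Algorithm 1 is then a time-invariant dynamic controller that
is the same for all agents, as in \cite{TMG}. By Theorem~\ref{thm}(3) with constant
$\theta_i$, the rotations converge to a common limit whenever the initial labels are
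distinct. These initial states form an open set with a nowhere dense complement of
measure zero. Unlike the corresponding set in \cite{TMG}, it places no condition on
the rotations.
\end{rem}

\begin{rem}\label{rem:unif}
Non-uniformity and time dependence cannot be avoided; this is the obstruction of
\cite{BB,BPM}. Consider any smooth memoryless feedback with $n\ge2$. Its flow maps
$\SO^n$ onto itself, so at each time some solution has $Q_1e_1=-Q_2e_1$. Thus
convergence cannot be uniform in the initial state. Suppose that $\cA$ attracted all
solutions and were uniformly stable. Each initial state would then have a neighborhood
whose solutions stay within $1/2$ of $\cA$ from some time on. By compactness one time
would serve for all initial states, a contradiction. The same argument, applied at
multiples of the period, shows that no time-invariant or periodic feedback makes $\cA$
both stable and globally attractive.
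\end{rem}

\begin{rem}
The agents must differ in some way. Let two agents measure each other and use the same
smooth function of $t$ and of their full relative rotation. Put
$J=\operatorname{diag}(-1,-1,1,\dots,1)$. The map $(Q_1,Q_2)\mapsto(JQ_2,JQ_1)$ takes
solutions to solutions. By uniqueness, $Q_2(0)=JQ_1(0)$ implies $Q_2(t)=JQ_1(t)$ for
all $t$, so $\|Q_1-Q_2\|\equiv2$. For $d\ge3$ the common term $A_m$ is needed as well.
Without it, every state with equal first columns would be an equilibrium.
\end{rem}

\section{Illustrative example}
Let $d=2$, $n=2$ and $\mathcal E=\{(2,1)\}$, and suppose that $Q_2(0)=-Q_1(0)$. In the
algorithm of \cite{TMG}, each first column is scaled by a positive auxiliary variable,
and the scaled vectors follow a linear consensus protocol. The first vector is
constant. The second moves towards it along a straight line and passes through the
origin in finite time. The controller thus becomes undefined, however the auxiliary
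variables are initialized. By Theorem~\ref{thm}, Algorithm 1 converges from this
state.

The mechanism can be seen in the reference system. For $d=2$, the rotation $P(z)$
through the angle $z$ satisfies \eqref{eq:P}. If $Q_1^TQ_2$ initially has the angle
$\vartheta_0$, then under Dynamical system~\ref{sys} its angle is, modulo $2\pi$,
\[
\vartheta(s)=2\arctan\Big(e^{-2s}\tan\frac{\vartheta_0+z}2\Big)
-2\arctan\Big(e^{-2s}\tan\frac z2\Big),\qquad z=\frac1{1+s}.
\]
For $\vartheta_0=\pi$ this gives $\vartheta(s)\sim-4(1+s)e^{-2s}$. For
$\vartheta_0=\pi-z_0$ with $z_0>0$ small, the angle first comes close to zero. Around
$s=1/z_0-1$ it makes one full turn, and after that it converges. Every solution
eventually settles, but the turn can occur arbitrarily late, in accordance with
Remark~\ref{rem:unif}.

\section{Conclusions}
We have shown that kinematic agents with clocks and distinct private labels can
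synchronize their whole rotation matrices from every initial state, on every fixed
quasi-strongly connected graph. One smooth memoryless law suffices. It uses one entry
of each relative rotation, requires no communication, and makes the synchronization
set stable. This solves the column synchronization problem of \cite{TMG} with no
exceptional initial rotations. We leave open whether the stage laws can be given a
simple form, and which convergence rates are possible with bounded inputs.

\end{document}
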